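# An Elementary Proof of the Uniform Rate in Relative Error Regression for LTRC Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjoudj, Bey, Guessoum, and Tatachak (2025) gave an almost sure uniform rate for a kernel estimator of the relative error regression function under left truncation and right censoring (LTRC). We give a short proof that rests on Bernstein's inequality and uses no limit theorem for product-limit estimators. Besides the usual kernel, bandwidth, smoothness and support conditions, we assume that the censoring survival function is positive at the upper endpoint of the lifetime. The original proof uses this condition without listing it, and an example shows that the theorem is false without it. Under the same condition, continuity of the variance terms and undersmoothing, the argument also gives asymptotic normality.

*Keywords:* asymptotic normality, Bernstein's inequality, kernel estimator, product-limit weights, relative error, truncated-censored data.

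## 1. Introduction

In many follow-up studies, a subject comes under observation after its lifetime has started and may leave before it ends. Let $Y>0$ be a lifetime with continuous distribution function (df) $F$, let $T$ be a truncation time with df $L$, and let $W$ be a censoring time with df $G$. Let $\mathbf X\in\mathbb R^d$ be a covariate with density $v$, and let $f$ be the density of $(\mathbf X,Y)$. We take $(\mathbf X,Y)$, $T$ and $W$ to be independent. With $Z=\min(Y,W)$ and $\delta=\mathbb 1_{\{Y\le W\}}$, the vector $O=(\mathbf X,Z,T,\delta)$ is recorded only if $T\le Z$, an event of probability $\mu>0$.

Park and Stefanski (1998) showed that the best predictor of $Y$ for the mean squared relative error is

$$r(\mathbf x)=\frac{r_1(\mathbf x)}{r_2(\mathbf x)},\qquad r_k(\mathbf x)=\int y^{-k}f(\mathbf x,y)\,dy .$$

Jones, Park, Shin, Vines, and Jeong (2008) studied kernel estimators of $r$ for complete data. Altendji, Demongeot, Laksaci, and Rachdi (2018) treated truncated responses, and Khardani and Slaoui (2019) treated censored ones. The LTRC model was considered by Boucetta, Guessoum, and Ould-Saïd (2023) for functional covariates and by Adjoudj *et al.* (2025) for vector covariates. The main theorem of the latter paper is the uniform rate $\sqrt{\log n/(nh^d)}+h^2$, where $h$ is the bandwidth.

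The difficulty is that the estimator's weights are themselves estimated. Both LTRC papers handle them with a law of the iterated logarithm from the strong representation theory of Gijbels and Wang (1993). They also bound the probability of being at risk away from zero, although it vanishes at the upper endpoint. For censored data, Maillot and Viallon (2007) either cut off the response or impose further conditions linking $F$, $G$ and $h$. Goldberg (2019) obtained a Bernstein-type inequality for weighted sums when the probability of being at risk stays positive.

We use a cruder estimate, which can be proved directly. Apart from the top $O(\log n)$ observations, the weight of the $q$-th largest has error $O(\sqrt{\log n/q})$, and the top ones have total weight $O(\log n)$. Hence any $m\ge\log n$ weights have total error $O(\sqrt{m\log n})$. For a kernel window this is the order of the sampling error, so nothing sharper is needed.

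Rates up to large order statistics are known for censored data from Csörgő (1996) and Giné and Guillou (1999). Our treatment of the top observations is the redistribution to the right of Efron (1967), and the grid argument in $\mathbf x$ is the standard one, also used by Adjoudj *et al.* (2025). The contribution here is the direct proof of the weight bound and its summation over ranks. These replace the product-limit asymptotics and cover the upper endpoint, provided that $1-G$ is positive there.

Sections 2 and 3 give the notation and the estimator. Section 4 states the results and compares the assumptions with the original ones. Section 5 gives a counterexample, and Section 6 contains the proofs.

## 2. Model and notations

The symbols $\mathbb P,\mathbb E$ refer to the population, and $\mathbf P,\mathbf E$ to the law given $T\le Z$. The observations $O_1,\dots,O_n$ are independent and identically distributed (iid) under $\mathbf P$. For a df $Q$, write $\bar Q=1-Q$ and let $a_Q,b_Q$ be the endpoints of its support. Let $H$ be the df of $Z$ under $\mathbb P$, and set

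$$a=a_H,\qquad b=b_H,\qquad g=L\bar G,\qquad C(s)=\mathbf P(T\le s\le Z).$$

The number at risk at time $s$ is $R(s)=\#\{i:T_i\le s\le Z_i\}$. If $G$ has no atom at $s$, its mean is

$$\rho(s)=nC(s)=n\,g(s)\bar F(s)/\mu. \tag{1}$$

By independence, for nonnegative or bounded $\psi$,

$$\mathbf E[\delta\,\psi(\mathbf X,Z)]=\mu^{-1}\,\mathbb E[g(Y)\psi(\mathbf X,Y)]. \tag{2}$$

The product-limit estimators of Lynden-Bell (1971) and Tsai, Jewell, and Wang (1987) are

$$L_n(y)=\prod_{T_i>y}\Big(1-\frac1{R(T_i)}\Big),\qquad \bar G_n(y)=\prod_{Z_i\le y,\ \delta_i=0}\Big(1-\frac1{R(Z_i)}\Big),$$

and $\bar F_n$, which is defined like $\bar G_n$ with $\delta_i=1$. We put $g_n=L_n\bar G_n$.

## 3. Definition of the estimator

The true and estimated weights are $w_j=\delta_j/g(Z_j)$ and $\hat w_j=\delta_j/g_n(Z_j)$, both zero when $\delta_j=0$. Given a kernel $K$ on $\mathbb R^d$ and a bandwidth $h=h_n$, define for $k=1,2$

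$$\hat S_k(\mathbf x)=\sum_{j=1}^n\hat w_jZ_j^{-k}K\Big(\frac{\mathbf x-\mathbf X_j}{h}\Big).$$

Let $S_k(\mathbf x)$ be the same sum with $w_j$ in place of $\hat w_j$, and let $m_k(\mathbf x)=\mathbf ES_k(\mathbf x)$. The estimator is

$$r_n(\mathbf x)=\hat S_1(\mathbf x)/\hat S_2(\mathbf x). \tag{3}$$

This is formula (9) of Adjoudj *et al.* (2025), after cancelling their estimate of $\mu$.

**Remark 1.** Those authors also write the estimator with the weights

$$\delta_j\bar F_n(Z_j)/R(Z_j). \tag{4}$$

Section 6.3 shows that both theorems below hold for this version too, even if $L$ and $G$ have atoms.

## 4. Main results

Let $\Omega_0$ be a compact subset of $\{v>0\}$.

### 4.1. Assumptions

**(A0)** (i) $0=a_L<a_H$ and $b_L<b_H$; (ii) $\bar G(b_H)>0$; (iii) $L$ and $G$ have no atom in $[a,b]$.

**(A1)** $h\to0$ and $nh^d/\log n\to\infty$.

**(A2)** $K$ is a Lipschitz probability density with compact support, and $\int\mathbf uK(\mathbf u)\,d\mathbf u=0$.

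**(A3)** $r_1$ and $r_2$ are of class $C^2$ in a neighbourhood of $\Omega_0$.

**(A4)** The functions $\Sigma_k(\mathbf u)=\int y^{-k}f(\mathbf u,y)/g(y)\,dy$, $k=2,3,4$, are continuous at the point $\mathbf x$ considered.

**Comments on the assumptions**

Conditions (A0)(i) and (A1)–(A3) follow from those of Adjoudj *et al.* (2025), who require $nh^d/\log^5n\to\infty$. Condition (A0)(ii) is not in their list, but they divide by $\bar G(b_H)$ in their display (14) and in their Bernstein bound. Section 5 shows that it cannot be omitted from Theorem 1.

Condition (A0)(iii) excludes ties, for which the above products are not the product-limit estimators. It is not needed for the weights (4). Condition (A4) serves only for normality. It is part of their (A3) for $k=2,4$, and they use it for $k=3$ in their Lemma 4(iii).

**Proposition 1.** *Under (A0), there are a constant $c$ and events $\mathcal E_n$, with $\sum_n\mathbf P(\mathcal E_n^c)<\infty$, on which*

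$$\sum_{j=1}^n|\hat w_j-w_j|\,\phi_j\le c\Big\{\Big(\log n\sum_{j=1}^n\phi_j\Big)^{1/2}+\log n\Big\}\quad\text{for all }\phi\in[0,1]^n .$$

**Theorem 1.** *Under (A0)–(A3),*

$$\sup_{\mathbf x\in\Omega_0}|r_n(\mathbf x)-r(\mathbf x)|=O\Big(\sqrt{\frac{\log n}{nh^d}}+h^2\Big)\qquad\mathbf P\text{-a.s.}$$

**Theorem 2.** *Let $\mathbf x\in\Omega_0$. Assume (A0)–(A4) and $nh^d/\log^2n\to\infty$. Then $\bar r_n:=m_1(\mathbf x)/m_2(\mathbf x)$ equals $r(\mathbf x)+O(h^2)$, and*

$$\sqrt{nh^d}\,\big(r_n(\mathbf x)-\bar r_n\big)\xrightarrow{\mathscr D}\mathscr N\big(0,\sigma^2(\mathbf x)\big),\qquad \sigma^2=\mu\kappa\,\frac{\Sigma_2-2r\Sigma_3+r^2\Sigma_4}{r_2^2},$$

*where $\kappa=\int K^2$. If also $nh^{d+4}\to0$, then $\bar r_n$ may be replaced by $r(\mathbf x)$.*

**Remark 2.** The original normality theorem is printed with $nh^{d+4}\to\infty$. This is a misprint: its proof needs $nh^{d+4}\to0$, and by Theorem 2 the printed version fails whenever the bias has exact order $h^2$.

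## 5. A counterexample

We show that Theorem 1 is false without (A0)(ii). Let $X$, $Y$ and $T$ be independent and uniform on $(-1,2)$, $(1,2)$ and $(0,1)$. Let $\bar G(y)=(2-y)^{1/4}$ on $[1,2]$. Take $\Omega_0=[0,1]$, the triangular kernel and $h=n^{-1}\log^6n$. The functions $r_k$ and $\Sigma_k$ are finite constants on $(-1,2)$, so all hypotheses listed for the original uniform theorem hold. Here $r\equiv2\log2$.

No truncation occurs. The hazards are proportional, so the $\delta_i$ are Bernoulli$(4/5)$ variables independent of the $Z_i$. Let $\delta_{(q)}$ be the indicator attached to the $q$-th largest $Z_i$, and let $J$ index the second largest. The event $\{\delta_J=1,\ X_J\in\Omega_0\}$ has probability $4/15$, and on it

$$\log\hat w_J\ge\sum_{q=3}^n\frac{1-\delta_{(q)}}q=\frac15\log n+O_{\mathbf P}(1).$$

The weights sum to at most $n$, by the telescoping in Step 2 of Section 6.1, and they are independent of the $X_i$. The other weights in the window around $X_J$ therefore total $O_{\mathbf P}(nh)=O_{\mathbf P}(\log^6n)$. On the above event, $r_n(X_J)=Z_J+o_{\mathbf P}(1)=2+o_{\mathbf P}(1)$. Hence

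$$\liminf_n\mathbf P\Big(\sup_{\Omega_0}|r_n-r|>\tfrac12\Big)\ge\tfrac4{15}.$$

## 6. Auxiliary results and proofs

Throughout, $n$ is large and $\ell=(2d+2)\log n$. We write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on the model, $K$ and $\Omega_0$. By (A0), $b=b_F$, the $Z_i$ are almost surely distinct points of $[a,b)$, and

$$0<g_0:=L(a)\bar G(b)\le g\le1\quad\text{on }[a,b].$$

Let $0\le\psi\le M$ and $m=n\mathbf E\psi(O)$. The sum $\sum_i\psi(O_i)$ has variance at most $Mm$. Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Chapter 2) bounds its deviation from $m$ by $\sqrt{2Mm\ell}+2M\ell/3$, with probability at least $1-2e^{-\ell}$. We use the weaker form

$$\Big|\sum_i\psi(O_i)-m\Big|\le2\big(\sqrt{Mm\ell}+M\ell\big). \tag{5}$$

This form holds with the same probability if $\psi$, and with it $M$ and $m$, is chosen as a function of one observation $O_j$. Indeed, we may condition on $O_j$ and apply the inequality to the other terms, since the centred $j$-th term is at most $M$ in absolute value.

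### 6.1. Proofs for consistency results

*Proof of Proposition 1.* Choose $\tau$ with $n\bar F(\tau)=64\ell/g_0$. Then $\tau>b_L$, and $\rho\ge64\ell$ on $[a,\tau]$ by (1). Put $\varepsilon(y)=\sqrt{\ell/(n\bar F(y))}$, which is less than $1$ for $y\le\tau$.

**Step 1: weights below $\tau$.** For $y\in[a,\tau]$, let $\mathcal T(y)$ consist of the entry times $T_i>y$ and the censored times $Z_i\le y$. Each observation contributes at most one point, and

$$g_n(y)=\prod_{s\in\mathcal T(y)}\big(1-1/R(s)\big).$$

These points lie in $[a,\max(y,b_L)]$. Since $\bar F(b_L)>0$, they satisfy $\rho(s)\gtrsim n\bar F(y)$.

On $[a,b)$ we have $\mathbf P(T\in ds)=C\,dL/L$ and $\mathbf P(Z\in ds,\delta=0)=C\,dG/\bar G$. Thus, for $\psi\ge0$,

$$\mathbf E\sum_{s\in\mathcal T(y)}\psi(s)=\int\psi\rho\,d\Lambda_y,\qquad d\Lambda_y=\mathbb 1_{(y,b_L]}\frac{dL}{L}+\mathbb 1_{[a,y]}\frac{dG}{\bar G}. \tag{6}$$

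The mass of $\Lambda_y$ is $-\log g(y)\lesssim1$. Consequently

$$B(y)=\sum_{s\in\mathcal T(y)}\frac1{\rho(s)}+\log g(y)$$

is a centred iid sum to which (5) applies, with $m\lesssim1$ and $M\lesssim1/(n\bar F(y))$.

Apply (5) to $R(s)$ and $B(y)$ at $\tau$ and at every $T_i$ and $Z_i$ in $[a,\tau]$. Let $\mathcal E_n$ be the event that all these bounds hold, so that $\mathbf P(\mathcal E_n^c)\lesssim ne^{-\ell}\le n^{-3}$. On $\mathcal E_n$, at all these points,

$$|R(s)-\rho(s)|\le4\sqrt{\ell\rho(s)}\le\rho(s)/2,\qquad|B(y)|\lesssim\varepsilon(y). \tag{7}$$

Using $|\log(1-t)+t|\le t^2$ for $0\le t\le1/2$, and then replacing $1/R$ by $1/\rho$, we obtain

$$\Big|\log\frac{g_n(y)}{g(y)}\Big|\le\Delta(y):=|B(y)|+4\sum_{s\in\mathcal T(y)}\frac{1+|R(s)-\rho(s)|}{\rho(s)^2}.$$

By (7), each summand is $\lesssim\varepsilon(y)/\rho(s)$, and $\sum_s1/\rho(s)=B(y)-\log g(y)\lesssim1$. Hence $\Delta(y)\lesssim\varepsilon(y)<1$. Exponentiating gives $1/g_n(\tau)\lesssim1$ and

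$$|\hat w_j-w_j|\lesssim\delta_j\Delta(Z_j)\lesssim\varepsilon(Z_j)\qquad(Z_j\le\tau). \tag{8}$$

**Step 2: weights above $\tau$.** There are no entries after $\tau$, so $g_n=\bar G_n$ there. Follow the ratio $\#\{i:Z_i>s\}/\bar G_n(s)$ as $s$ increases from $\tau$ to the last uncensored time. At a censored time, its numerator and denominator are multiplied by the same factor. At an uncensored time $Z_j$, it drops by $\hat w_j$. The drops total at most the initial value, which is at most $R(\tau)/g_n(\tau)\lesssim\ell$. Also $\sum_{Z_j>\tau}w_j\le R(\tau)/g_0\lesssim\ell$. Therefore, on $\mathcal E_n$,

$$\sum_{Z_j>\tau}(\hat w_j+w_j)\lesssim\ell. \tag{9}$$

**Step 3: summation over ranks.** Let $q_j=\#\{i:Z_i\ge Z_j\}$. For $Z_j\le\tau$ we have $q_j\lesssim n\bar F(Z_j)$. This follows from $q_j=R(Z_j)$ and (7) if $Z_j>b_L$, and from $q_j\le n$ otherwise. So (8) gives $|\hat w_j-w_j|\lesssim\sqrt{\ell/q_j}$. The ranks are distinct, so for $\Phi=\sum_j\phi_j>0$,

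$$\sum_j\frac{\phi_j}{\sqrt{q_j}}\le\sum_{1\le q\le\Phi}\frac1{\sqrt q}+\frac1{\sqrt\Phi}\sum_j\phi_j\le3\sqrt\Phi .$$

Together with (9), this proves the proposition. ∎

*Proof of Theorem 1.* By (2), Taylor's formula and (A2)–(A3), uniformly on $\Omega_0$,

$$m_k(\mathbf x)=\frac{nh^d}\mu\int K(\mathbf u)\,r_k(\mathbf x-h\mathbf u)\,d\mathbf u=\frac{nh^d}\mu\big(r_k(\mathbf x)+O(h^2)\big). \tag{10}$$

The summands of $S_k$ are nonnegative and bounded. Apply (5) at the $O(n^{2d})$ points of an $n^{-2}$-net of $\Omega_0$; the total failure probability is $O(n^{-2})$. Since $K$ is Lipschitz and $nh\ge1$, moving $\mathbf x$ by $n^{-2}$ changes $S_k$ and $m_k$ by $O(1)$. By the Borel–Cantelli lemma and (A1), almost surely for large $n$, the event $\mathcal E_n$ holds and

$$\sup_{\Omega_0}|S_k-m_k|\lesssim\sqrt{nh^d\ell}.$$

Now apply Proposition 1 with $\phi_j=\delta_j(a/Z_j)^kK((\mathbf x-\mathbf X_j)/h)/\|K\|_\infty$. As $\sum_j\phi_j\lesssim S_k(\mathbf x)\lesssim nh^d$, the same bound holds for $\sup_{\Omega_0}|\hat S_k-S_k|$. Hence

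$$\sup_{\Omega_0}\Big|\frac{\mu\hat S_k}{nh^d}-r_k\Big|\lesssim\sqrt{\frac\ell{nh^d}}+h^2,\qquad k=1,2. \tag{11}$$

On $\Omega_0$, the function $r_1$ is bounded and $r_2$ is continuous and positive. Taking the ratio proves the theorem. ∎

### 6.2. Proof of asymptotic normality

*Proof of Theorem 2.* The claim on $\bar r_n$ follows from (10). Put

$$\xi(\mathbf u,y)=(y^{-1}-\bar r_ny^{-2})\,K\big((\mathbf x-\mathbf u)/h\big),\qquad\xi_j=\xi(\mathbf X_j,Z_j).$$

Then $r_n(\mathbf x)-\bar r_n=\sum_j\hat w_j\xi_j/\hat S_2(\mathbf x)$, and $\hat S_2(\mathbf x)/(nh^d)\to r_2(\mathbf x)/\mu$ by (11). The variables $w_j\xi_j$ are iid, centred and uniformly bounded. By (2) and (A4),

$$h^{-d}\,\mathbf E(w_1\xi_1)^2=\frac1\mu\int K^2(\mathbf u)\big(\Sigma_2-2\bar r_n\Sigma_3+\bar r_n^2\Sigma_4\big)(\mathbf x-h\mathbf u)\,d\mathbf u\longrightarrow\frac{\sigma^2(\mathbf x)r_2^2(\mathbf x)}{\mu^2}.$$

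Since $nh^d\to\infty$, Lindeberg's theorem applies to $(nh^d)^{-1/2}\sum_jw_j\xi_j$. It remains to show that

$$\sum_j|\hat w_j-w_j|\,|\xi_j|=o_{\mathbf P}\big(\sqrt{nh^d}\big).$$

On $\mathcal E_n$, the terms with $Z_j>\tau$ contribute $O(\ell)=o(\sqrt{nh^d})$ by (9). For the others we take expectations in (8). Set $V(y)=1+\int C^{-1}d\Lambda_y$. Since $C$ is bounded below on $[a,b_L]$, Fubini's theorem and (1) give

$$\mathbb EV(Y)\lesssim1+\int_{[a,b)}\frac{\bar F}{C}\,\frac{dG}{\bar G}<\infty.$$

Condition on $O_j$, with $\delta_j=1$ and $Z_j=y\le\tau$. This observation contributes no point to $\mathcal T(y)$. By (6), $B(y)$ has conditional mean $O(1/n)$ and conditional variance at most $V(y)/n$.

Given also the observation that contributes a point $s$, the count $R(s)$ is a Binomial$(n-2,C(s))$ variable plus 1 or 2. So $1+|R(s)-\rho(s)|$ has conditional mean at most $3+\sqrt{\rho(s)}\le2\sqrt{\rho(s)}$. By (6) and the Cauchy–Schwarz inequality,

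$$\mathbf E[\Delta(Z_j)\mid O_j]\lesssim\sqrt{V(y)/n}+\int\rho^{-1/2}d\Lambda_y\lesssim\sqrt{V(y)/n}.$$

Using (8), (2) and Cauchy–Schwarz again,

$$\mathbf E\Big[\mathbb 1_{\mathcal E_n}\sum_{Z_j\le\tau}|\hat w_j-w_j||\xi_j|\Big]\lesssim\Big(n\,\mathbb E\,\xi^2(\mathbf X,Y)\Big)^{1/2}\Big(\mathbb E\big[V(Y)\mathbb 1_{\{K((\mathbf x-\mathbf X)/h)>0\}}\big]\Big)^{1/2}.$$

The first factor is $O(\sqrt{nh^d})$ by the variance computation above. The second tends to zero by dominated convergence, because $\mathbf X$ has a density. ∎

### 6.3. The second form of the weights

*Proof of Remark 1.* First assume (A0), and work on $\mathcal E_n$. As in He and Yang (1998), the ratio

$$g_n(y)\bar F_n(y)\big/\#\{i:T_i\le y<Z_i\}$$

is a positive constant for $a\le y<\max_iZ_i$. Indeed, its numerator and denominator are both multiplied by $R/(R-1)$ at an entry and by $(R-1)/R$ at an exit. Taking left limits at uncensored times shows that the weights (4) are proportional to $(1-1/R(Z_j))\hat w_j$.

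For $Z_j\le\tau$ we have $\hat w_j\lesssim1$ and $R(Z_j)\gtrsim n\bar F(Z_j)\gtrsim q_j$. With (9), this gives $\sum_j\hat w_j/R(Z_j)\lesssim\ell$. So the extra factors change $\hat S_k$ by $O(\ell)$, which is negligible in both theorems.

If $L$ or $G$ has atoms, we use the standard device of spreading them over intervals. Let $\theta(y)=y+L(y)+G(y)$, and let $U,U'$ be independent uniform variables on $(0,1)$, independent of everything else. Replace $Y$, $T$ and $W$ by

$$\theta(Y),\qquad\theta(T-)+U\{L(T)-L(T-)\},\qquad\theta(W)-U'\{G(W)-G(W-)\}.$$

The new laws are continuous. Strict order is preserved, and tied entries are placed before censorings. Since $F$ is continuous, the selection event, the $\delta_j$, the $w_j$ and the weights (4) are almost surely unchanged.

The properties $g\ge g_0$ on $[a,b]$ and $\bar F(b_L)>0$ also persist. Apart from continuity, these are all that the weight estimates use. Those estimates therefore apply on the new time scale, while the kernel sums keep the original $Z_j$. ∎

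## 7. Conclusion

When $\bar G(b_H)>0$, the error from estimating the weights in a kernel window is bounded by the same order as the sampling error. With the stated kernel, bandwidth, smoothness and support conditions, this gives the uniform rate from Bernstein's inequality and the Borel–Cantelli lemma alone. A first-moment bound on the same error reduces asymptotic normality to one scalar central limit theorem. The endpoint condition cannot be dropped from Theorem 1. We keep it in Theorem 2, whose original proof also needs it, but do not claim that it is necessary there.
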